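# Two Vectors per Client Are Necessary and Sufficient for Communication-Optimal Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting client drift costs memory. The recursion-based algorithm FedRecu lowers this cost to two model-sized vectors per client, needs only an averaging server, and converges at the rate $o(1/K)$ on convex losses. This paper determines how communication-efficient an algorithm with this budget can be, and whether the budget can be lowered.

We first give a recursion with exactly the memory and communication of FedRecu whose error after $K$ periods of $\tau$ local updates is $O(\max\{\delta,L/\tau\}D^2/K^2)$, and $o(1/K^2)$ on every fixed problem. Here $L$ is the smoothness constant, $\delta\le L$ is the Hessian dissimilarity, and $D$ is the initial distance to a solution. For $\tau\ge L/\delta$, this matches the known lower bound for clients with unlimited memory.

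We then prove that the second vector cannot be removed. Every coordinate-free algorithm whose clients store one vector has worst-case error $\Omega(LD^2/K^2)$, even when $\delta=0$. The bound allows an arbitrary server, randomization, any number of local updates, and adaptive stepsizes of either sign. With one vector, local updates therefore cannot improve on accelerated gradient descent run by the server. The proof rests on an irreversibility property of gradient steps.

## 1 Introduction

In federated learning, clients perform several local updates between communications in the hope of saving rounds (McMahan et al., 2017). Under non-IID data, these updates drift toward the clients' own minimizers. SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021) cancel the drift with auxiliary vectors, each as large as the model. Liu et al. (2026) reduced this overhead with FedRecu, a two-term recursion inspired by EXTRA (Shi et al., 2015). Its clients store two vectors, and its server only averages.

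The possible saving in rounds is governed by the Hessian dissimilarity $\delta$. Accelerated gradient descent needs $O(\sqrt{LD^2/\epsilon})$ rounds for accuracy $\epsilon$ and uses no local updates. Local computation reduces this to $O(\sqrt{\delta D^2/\epsilon})$ (Kovalev et al., 2022; Jiang et al., 2024), which is optimal (Arjevani & Shamir, 2015). These optimal methods combine local subproblem solvers with additional sequences stored on the server.

Two questions follow. Does the memory budget of FedRecu force a loss in communication efficiency? Could a better design work with the model vector alone? We answer both in the negative. The contributions are as follows:

- **Two Vectors Are Sufficient**: A damped form of the FedRecu recursion attains the optimal communication complexity. It uses two vectors per client, two one-vector averages per period, and no server memory. The second vector holds the drift correction and the global momentum at the same time.
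- **Faster Convergence**: With no assumption on heterogeneity, the last iterate converges at the rate $o(1/K^2)$, compared with $o(1/K)$ for FedRecu.
- **Two Vectors Are Necessary**: With one vector per client, $\Omega(\sqrt{LD^2/\epsilon})$ rounds are needed even when the local losses differ only by small linear terms. Clients with two vectors solve these same problems to any accuracy in a single period.

## 2 Preliminaries

**Notations** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The average over clients is $\mathrm{Avg}_i(a_i)=\frac1N\sum_{i=1}^Na_i$. The projection of $t\in\mathbb R$ onto an interval $I$ is $\mathrm{clip}(t,I)$.

### 2.1 Problem Setting

We consider
$$\min_{x\in\mathbb R^n}f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$
where client $i$ can evaluate $f_i$ and $\nabla f_i$ exactly.

**Assumption 1.** *Each $f_i$ is convex and $L$-smooth.*

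**Assumption 2.** *The loss $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le D$, where $x^0$ is the initial point.*

**Assumption 3.** *For some $\delta\in[0,L]$ and all $x,y\in\mathbb R^n$,*
$$\mathrm{Avg}_i\big(\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\big)\le\delta^2\|x-y\|^2.$$

Assumption 3 is the similarity condition used by Jiang et al. (2024). It always holds with $\delta=L$ under Assumption 1. It holds with $\delta=0$ when the losses differ by affine functions.

### 2.2 Memory Model

Following Liu et al. (2026), we count stored $n$-dimensional vectors. Scalars and freshly computed gradients are free.

This count is meaningful only if the operations are restricted, since the digits of two real vectors can be interleaved into one. We require local updates to be *coordinate-free*, meaning that they commute with the isometries of $\mathbb R^n$. FedAvg, SCAFFOLD, FedLin, FedRecu and our algorithm all have this property.

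Suppose that a client stores only its model $x$. An isometry that fixes the line $x+\mathbb R\nabla f_i(x)$ pointwise leaves the inputs of an update unchanged, so it must fix the output. The output therefore lies on that line. This leads to the following class.

**Definition 1.** *A **one-vector algorithm** with $K$ rounds operates as follows. In each round, the server sends each client a starting point, which may differ between clients. Client $i$ then performs any finite number of updates*
$$x_i\leftarrow x_i-h\nabla f_i(x_i),\qquad h\in\mathbb R.\tag{2}$$
*After round $K$, the server outputs a point $\hat x$. All starting points, stepsizes, stopping times and the output may be arbitrary measurable functions of shared randomness and of all iterates, values and gradients computed so far by any client.*

The server thus sees every local trajectory and has unlimited memory. Clients that mix their old model with a received message are included, because the server can form that mixture itself.

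## 3 Main Results

Section 3.1 explains how one vector can serve two purposes, and Section 3.2 states the algorithm. Section 3.3 gives its convergence rate. Section 3.4 gives the lower bound for one vector.

### 3.1 Damped Recursion Mechanism

Between communications, FedRecu is equivalent to gradient descent on $f_i-\langle c_i,\cdot\rangle$. Here $c_i=\nabla f_i(y)-\nabla f(y)$, and $y$ is the last synchronized model. The model and the correction fill both vectors, so there appears to be no room for momentum.

However, the corrections sum to zero, and their average is therefore unused storage. We place a past global point $p$ there. Client $i$ stores $p_i=p+c_i/\lambda$ and runs
$$x_i(t+1)=x_i(t)-\alpha\big(\nabla f_i(x_i(t))+\lambda(x_i(t)-p_i)\big).\tag{3}$$
Subtracting two consecutive updates gives
$$x_i(t+1)=x_i(t)+(1-\alpha\lambda)\big(x_i(t)-x_i(t-1)\big)-\alpha\nabla f_i(x_i(t))+\alpha\nabla f_i(x_i(t-1)).$$
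This is the FedRecu recursion with a damping factor $1-\alpha\lambda$.

No client stores $p$, but the next average can use it to extrapolate. Storing $p$ in this way also pulls the local iterates toward it. With $\lambda$ of order $1/k$ in period $k$, this pull supplies the vanishing friction that Nesterov acceleration requires (Su et al., 2016).

### 3.2 Algorithm Descriptions

For a local training period $\tau\ge1$, set
$$S=\min\Big\{\frac{\tau}{2L},\frac1{2\delta}\Big\},\qquad q_k=\frac{k+6}{k+12},\qquad\lambda_k=\frac{1-q_k}{S},\qquad\alpha_k=\frac{1-q_k^{1/\tau}}{\lambda_k},\tag{4}$$
with $1/0=\infty$. The stepsize satisfies $S/\tau\le\alpha_k\le2S/\tau$.

---

**Algorithm 1** Damped recursion

**Initialization:** $x_i=p_i=x^0$ for every client $i$.

**for** $k=0,1,2,\dots$, each client $i$ in parallel:

1. Communicate: $p_i\leftarrow\mathrm{Avg}_j\big(p_j-\nabla f_j(x_j)/\lambda_k\big)+\nabla f_i(x_i)/\lambda_k$.
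2. Repeat $\tau$ times: $x_i\leftarrow x_i-\alpha_k\big(\nabla f_i(x_i)+\lambda_k(x_i-p_i)\big)$.
3. Set $p_i\leftarrow(p_i+x_i)/2$.
4. Communicate: $x_i\leftarrow\mathrm{Avg}_j(2x_j-p_j)$.

**Output:** $x^{k+1}$ is the average of the $x_i$ after step 2. In the last period, this average replaces steps 3 and 4.

---

**Remark 1.** Each message can be formed in place, in the vector that the reply overwrites. Algorithm 1 therefore stores two vectors per client and averages two vectors per period, as FedRecu does for $\tau\ge2$. The server retains nothing between averages.

### 3.3 Convergence Analysis with Two Vectors

**Theorem 1** (Two Vectors Are Sufficient)**.** *Under Assumptions 1–3, for all $\tau\ge1$ and $K\ge1$, Algorithm 1 satisfies*
$$f(x^K)-f(x^*)\le\frac{336\max\{\delta,L/\tau\}\,D^2}{(K+12)^2}.$$
*Moreover, $\lim_{K\to\infty}K^2\{f(x^K)-f(x^*)\}=0$.*

*Proof.* See Appendix B. □

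Taking $\delta=L$ gives the rate $o(1/K^2)$ for arbitrary convex smooth losses. When the losses are similar, the stepsize remains of order $1/L$ for all $\tau\le L/\delta$, and the error bound decreases in proportion to $1/\tau$.

**Remark 2.** If $f$ is $\mu$-strongly convex, restarting from the output every $\lceil\sqrt{672/(\mu S)}\rceil$ periods halves the squared distance to $x^*$. For $\tau\ge L/\delta$, this gives $O((1+\sqrt{\delta/\mu})\log(1/\epsilon))$ rounds for relative accuracy $\epsilon$, with the same memory.

### 3.4 Lower Bound with One Vector

**Theorem 2** (Two Vectors Are Necessary)**.** *There are absolute constants $c,C>0$ with the following property. Let $L,D,\zeta>0$, let $K\ge1$, let $N\ge2$ be even, and let $n\ge CK^3\log(NK)$. For every one-vector algorithm with $K$ rounds, there exist a convex $L$-smooth function $f$ on $\mathbb R^n$, with a minimizer satisfying $\|x^*\|\le D$, and a vector $b$ with $\|b\|\le\zeta$, such that on the losses*
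$$f_i(x)=f(x)+(-1)^i\langle b,x\rangle$$
*the output satisfies, with probability at least $1/2$,*
$$f(\hat x)-f(x^*)\ge c\,\min\Big\{\frac{LD^2}{K^2},\frac{\zeta D}{K}\Big\}.$$

*Proof.* See Appendix D. □

These losses satisfy Assumptions 1–3 with $x^0=0$ and $\delta=0$. A gradient dissimilarity as small as $LD/K$ already forces the full bound $\Omega(LD^2/K^2)$.

To compare with larger memory, we recall Theorem 1 of Arjevani & Shamir (2015). For even $N$ and large dimension, there are convex $L$-smooth quadratic losses, with Hessians differing by at most $\delta$, on which every algorithm satisfying their span assumption needs $\Omega(\sqrt{\delta D^2/\epsilon})$ rounds. That assumption places no limit on memory or on the number of local updates.

**Corollary 1.** *Under Assumptions 1–3, for even $N$, large dimension and $\epsilon\le cLD^2$, the optimal number of rounds for accuracy $\epsilon$ is*

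- *$\Theta(\sqrt{LD^2/\epsilon})$ for one-vector algorithms, for every $\delta\in[0,L]$;*
- *$\Theta(1+\sqrt{\delta D^2/\epsilon})$ for span algorithms with two or more vectors per client.*

*Proof.* The first claim follows from Theorem 2 and from running the method of Nesterov (1983) on the server. The second follows from Theorem 1 with large $\tau$ and the cited lower bound. □

**Remark 3.** The hard function in Theorem 2 reveals new information only while two of its coordinates lie in a small box. The linear term carries a client out of the box quickly. The difficulty is that negative stepsizes might carry it back, so that it could cross the box many times.

We exclude this with a quantity that is constant along the gradient flow and can only decrease under a gradient step of *either* sign. Any progress beyond that of the flow consumes this quantity. Once enough has been consumed, the box is unreachable.

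**Remark 4.** Spending extra memory on ordinary local momentum does not help. Theorem 2 also holds when (2) is replaced by $x_{t+1}=x_t-\sum_{s\le t}h_{ts}\nabla f_i(x_s)$, where $h_{ts}\ge0$ and $s$ ranges over the current round (see Appendix D). This covers the heavy-ball and Nesterov methods started from rest.

## 4 Comparisons with Existing Works

Table 1: Memory and error after $O(K)$ communications on convex losses.

| Result | Vectors per client | Server memory | Error |
|---|---|---|---|
| Nesterov (1983), run by the server | 1 | yes | $O(LD^2/K^2)$ |
| FedRecu (Liu et al., 2026) | 2 | none | $o(1/K)$ |
| Acc-S-DANE (Jiang et al., 2024) | depends on local solver | yes | $O(\delta D^2/K^2)$ |
| **Theorem 1**, $\tau\ge L/\delta$ | **2** | **none** | $O(\delta D^2/K^2)$ and $o(1/K^2)$ |
| Arjevani & Shamir (2015) | unlimited | unlimited | $\Omega(\delta D^2/K^2)$ |
| **Theorem 2** | **1** | **unlimited** | $\Omega(LD^2/K^2)$, even if $\delta=0$ |

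### 4.1 Optimal Communication with Minimal Memory

The use of Hessian similarity goes back to DANE (Shamir et al., 2014), and Tovmasyan et al. (2026) analyze SCAFFOLD under this condition. The order $\delta D^2/K^2$ was attained by Kovalev et al. (2022), and under Assumption 3 by Jiang et al. (2024). Theorem 1 attains it within the resources of FedRecu and without a subproblem stopping test. Those two methods remain better in local computation: they use $O(\sqrt{L/\delta})$ gradients per round, whereas Algorithm 1 uses $O(L/\delta)$.

Client-specific proximal centers as in (3) appear in FedSplit (Pathak & Wainwright, 2020). The new ingredient here is the use of their average as the momentum memory. Our derivation of the $o(1/K^2)$ rate from an energy estimate follows Attouch & Peypouquet (2016).

### 4.2 A Lower Bound for All One-Vector Algorithms

The lower bounds for Local SGD of Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024; 2026) concern prescribed client and server updates. Algorithm-independent bounds cannot detect the role of memory, since losses that differ by linear terms become identical after one stored correction (Patel et al., 2024). Theorem 2 restricts only the local update and leaves the server, the stepsizes and the amount of local work free.

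Ryu (2020) counts the vectors needed by fixed resolvent-splitting schemes, and Marsden et al. (2022) bound the bits needed for query-efficient convex optimization. Neither result concerns communication rounds.

Our construction uses three known tools: the maximum of linear functions of Nemirovski & Yudin (1983), local smoothing (Guzmán & Nemirovski, 2015), and random rotations (Woodworth & Srebro, 2016). The box and the irreversibility argument are, to our knowledge, new.

## 5 Conclusion

The two vectors stored by FedRecu are the exact memory threshold for communication-optimal convex federated learning. With two, a simple recursion is optimal even when the server has no memory. With one, no server and no stepsize rule can exploit Hessian similarity.

The results concern exact gradients and full participation. The lower bound does not cover updates that use a preferred basis or origin, such as coordinate-wise scaling or weight decay. We do not know whether its term $\zeta D/K$ is tight for $\zeta\ll LD/K$, or whether two vectors also suffice for the optimal number of gradient evaluations.

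## A Supporting Lemmas for the Proof of Theorem 1

At the start of period $k$, all clients hold the same model, which we call $y^k$. Let $p^k=\mathrm{Avg}_i(p_i)$ at that time. Steps 1 and 2 do not change this average. Steps 3 and 4 give $p^{k+1}=(p^k+x^{k+1})/2$ and $y^{k+1}=2x^{k+1}-p^{k+1}$. With $d^0=0$ and $d^{k+1}=p^{k+1}-p^k$, we therefore have
$$x^k=p^k+d^k,\qquad y^k=p^k+2d^k,\qquad x^{k+1}=p^k+2d^{k+1}.\tag{5}$$
When $k$ is fixed, we omit it and mark the index $k+1$ by a superscript $+$.

**Lemma 1.** *For every $u\in\mathbb R^n$,*
$$\frac S2\big(f(x^+)-f(u)\big)\le\langle qd-d^+,x^+-u\rangle+\Big(q+\frac14\Big)\|d^+-d\|^2.\tag{6}$$

*Proof.* Let $\tilde f_i=f_i-\langle\nabla f_i(y)-\nabla f(y),\cdot\rangle$, so that $\mathrm{Avg}_i(\tilde f_i)=f$. After step 1, $p_i=p+(\nabla f_i(y)-\nabla f(y))/\lambda$. Step 2 is thus gradient descent, started at $y$, on
$$\Phi_i=\tilde f_i+\frac\lambda2\|\cdot-p\|^2.$$

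Put $\beta=q^{1/\tau}=1-\alpha\lambda$. By (4), $\alpha\sum_{t=0}^{\tau-1}\beta^t=S$. Since $q\ge1/2$, we have $SL\le\tau/2\le\sum_{t=1}^{\tau}\beta^t$. Hence $\alpha L\le\beta$, that is, $\alpha(L+\lambda)\le1$.

The function $\Phi_i$ is $(L+\lambda)$-smooth and $\lambda$-strongly convex. A step $w'=w-\alpha\nabla\Phi_i(w)$ therefore does not increase $\Phi_i$, and it satisfies
$$\begin{aligned}\Phi_i(w')-\Phi_i(u)&\le\langle\nabla\Phi_i(w),w-u\rangle-\frac\lambda2\|w-u\|^2-\frac\alpha2\|\nabla\Phi_i(w)\|^2\\&=\frac{\beta\|w-u\|^2-\|w'-u\|^2}{2\alpha}.\end{aligned}$$
Multiply the inequality for step $t$ by $\alpha\beta^{\tau-1-t}$ and sum over $t=0,\dots,\tau-1$. The final local iterate $x_i$ then satisfies
$$S\big(\Phi_i(x_i)-\Phi_i(u)\big)\le\frac q2\|y-u\|^2-\frac12\|x_i-u\|^2.\tag{7}$$

Let $V=\mathrm{Avg}_i(\|x_i-x^+\|^2)$. Convexity, the identity $\mathrm{Avg}_i(x_i)=x^+$, and Assumption 3 give
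$$\begin{aligned}\mathrm{Avg}_i(\tilde f_i(x_i))&\ge f(x^+)+\mathrm{Avg}_i\big(\langle\nabla\tilde f_i(x^+)-\nabla f(x^+),x_i-x^+\rangle\big)\\&\ge f(x^+)-\delta\|x^+-y\|\sqrt V.\end{aligned}$$
Since $S\delta\le1/2$, we also have $S\delta\|x^+-y\|\sqrt V\le\frac18\|x^+-y\|^2+\frac V2$. Averaging (7), using $S\lambda=1-q$, and discarding a nonpositive multiple of $V$, we obtain
$$\begin{aligned}S\big(f(x^+)-f(u)\big)&\le\frac q2\|y-u\|^2+\frac{1-q}2\big(\|p-u\|^2-\|x^+-p\|^2\big)-\frac12\|x^+-u\|^2+\frac18\|x^+-y\|^2\\&=\langle qy+(1-q)p-x^+,x^+-u\rangle+\Big(\frac q2+\frac18\Big)\|x^+-y\|^2.\end{aligned}$$
Substituting (5) and dividing by two proves (6). □

Define
$$H_k=S\big(f(x^k)-f(x^*)\big)+\|d^k\|^2,\qquad U_k=\langle d^k,x^k-x^*\rangle.$$

**Lemma 2.** *With $\Delta=d^+-d$,*
$$H^+\le H-\tfrac12\|\Delta\|^2-2(1-q)\|d^+\|^2,\tag{8}$$
$$\tfrac12H^+\le qU-U^++\big(q+\tfrac12\big)\|d^+\|^2+\tfrac14\|\Delta\|^2,\tag{9}$$
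$$\|p^+-x^*\|^2-\|p-x^*\|^2=2U^+-3\|d^+\|^2.\tag{10}$$

*Proof.* By (5), $x^+-x=d^++\Delta$. Also $qd-d^+=-q\Delta-(1-q)d^+$. For $u=x$, the right side of (6) is therefore
$$-\langle\Delta,d^+\rangle-(1-q)\|d^+\|^2+\tfrac14\|\Delta\|^2.$$
The identity $2\langle\Delta,d^+\rangle=\|d^+\|^2-\|d\|^2+\|\Delta\|^2$ now gives (8).

For $u=x^*$, the inner product in (6) equals $qU-U^++q\langle d,2d^+-d\rangle$. Since $\langle d,2d^+-d\rangle+\|\Delta\|^2=\|d^+\|^2$, we obtain (9).

Finally, (10) follows from $p^+=x^+-d^+$ and $p=x^+-2d^+$. □

## B Proof of Theorem 1

Write $m=k+12$, so that $q_k=(m-6)/m$, and define
$$\mathcal E_k=\frac{m^2}8H_k+(m-6)U_k+\frac52\|p^k-x^*\|^2.$$
Multiply (8) by $m^2/8$, multiply (9) by $m$, and add. The coefficient of $\|d^+\|^2$ is $m(q-1)\le0$. The coefficient of $\|\Delta\|^2$ is $m/4-m^2/16\le0$. Hence
$$\Big(\frac{m^2}8+\frac m2\Big)H^++mU^+\le\frac{m^2}8H+(m-6)U.$$
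By (10), $\frac52(\|p^+-x^*\|^2-\|p-x^*\|^2)\le5U^+$. Combining the two inequalities yields
$$\mathcal E_{k+1}+\frac{2m-1}8H_{k+1}\le\mathcal E_k.\tag{11}$$

Next, $U_k\ge\langle d^k,p^k-x^*\rangle$, so Young's inequality gives
$$(m-6)U_k\ge-\frac{m^2}{10}\|d^k\|^2-\frac52\|p^k-x^*\|^2.$$
It follows that
$$\mathcal E_k\ge\frac{(k+12)^2}8S\big(f(x^k)-f(x^*)\big)\ge0.\tag{12}$$

It remains to bound $\mathcal E_1$. For $k=0$, we have $d^0=0$ and $q_0=1/2$, so (9) reads
$$\tfrac12H_1\le-U_1+\tfrac54\|d^1\|^2.$$
Since $x^1=x^0+2d^1$, we have $U_1\ge2\|d^1\|^2-D\|d^1\|$. Thus
$$H_1\le2D\|d^1\|-\tfrac32\|d^1\|^2\le\tfrac23D^2.$$
Since $H_1\ge\|d^1\|^2$, the same instance of (9) gives $U_1\le\frac34\|d^1\|^2\le\frac12D^2$. Then (10) gives $\|p^1-x^*\|\le D$. Therefore
$$\mathcal E_1\le\Big(\frac{169}{12}+\frac72+\frac52\Big)D^2\le21D^2.$$
By (11) and (12), $f(x^K)-f(x^*)\le168D^2/(S(K+12)^2)$. This is the first claim, because $1/S=2\max\{\delta,L/\tau\}$.

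Relations (11) and (12) also give $\sum_kkH_k<\infty$. By (8), $H_k$ is nonincreasing. Hence
$$\frac{K^2}4H_K\le\sum_{K/2\le k\le K}kH_k\longrightarrow0,$$
which proves the second claim. □

## C Supporting Lemmas for the Proof of Theorem 2

We first construct a normalized instance. The notation in Appendices C and D is independent of that in Appendices A and B.

Write $x=(u,\omega,y)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, and set
$$m=K+1,\qquad G=\frac1{\sqrt{8m}},\qquad R=\frac{3\sqrt m}G,\qquad\eta=\frac G{4R},\qquad r=\frac1{20}.$$
Let $v_1,\dots,v_m\in\mathbb R^{n-2}$ be orthonormal, and put $\ell_j(u)=G\langle v_j,u\rangle-j/m$. For $0\le l\le m$, define
$$\varphi_l(u)=\max\big\{G(\|u\|-R)-3,\ \ell_1(u),\dots,\ell_l(u)\big\},$$
$$\psi_l(u)=\min_w\Big\{\varphi_l(w)+\frac12\|w-u\|^2\Big\}.$$
Each $\varphi_l$ is convex and $G$-Lipschitz. Its Moreau envelope $\psi_l$ is therefore convex, $G$-Lipschitz and $1$-smooth, with $\varphi_l-G^2/2\le\psi_l\le\varphi_l$. The minimizing $w$ lies within distance $G$ of $u$.

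Let $\mathcal B=(-r,r)^2$. Fix an even $C^2$ function $\Theta:\mathbb R^2\to[-3,1]$ with $\Theta(0,0)=-3$ and $\Theta=1$ outside $\mathcal B$. Let $M\ge1$ be an absolute constant that bounds the norms of its gradient and Hessian. With $\mathrm{hub}_a(t)=\int_0^t\mathrm{clip}(s,[-a,a])\,ds$, define
$$f^{[l]}(x)=\mathrm{hub}_1(y)+\varepsilon M\,\mathrm{hub}_r(\omega)+\varepsilon\max_{0\le P\le1}\Big\{P\psi_l(u)+(1-P)\Theta(\omega,y)-\frac{P^2}2\Big\}.\tag{13}$$
The maximum is attained at $P=\mathrm{clip}(\psi_l(u)-\Theta(\omega,y),[0,1])$.

Put $\psi=\psi_m$ and $f=f^{[m]}$. Half of the clients receive each of the losses
$$f_\pm(x)=f(x)\pm(\omega+y).$$
Below, $C$ denotes absolute constants that do not depend on $\varepsilon$. The number $\varepsilon>0$ is then fixed as a sufficiently small absolute constant.

**Lemma 3.**

*(a) Each $f^{[l]}$ is convex and $2$-smooth.*

*(b) The minimum of $f$ is $-3\varepsilon$, and it is attained at a point of norm $R$.*

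*(c) If $f(x)=f^{[l]}(x)$, then $f$ and $f^{[l']}$ have the same value and gradient at $x$ for all $l'\ge l$. Moreover, $\nabla_uf(x)\in\mathrm{span}(u,v_1,\dots,v_l)$.*

*Proof.* (a) Fix $P\in[0,1]$. The function $\mathrm{hub}_1(y)+\varepsilon M\,\mathrm{hub}_r(\omega)+\varepsilon(1-P)\Theta$ has a Lipschitz gradient. If $\varepsilon M\le1$, its Hessian is positive semidefinite almost everywhere. Indeed, the first two terms contribute at least $\varepsilon MI$ on $\mathcal B$, and $\Theta$ is constant elsewhere. Hence (13) is a maximum of convex functions.

The gradient of the last term in (13) is $\varepsilon(P\nabla\psi_l,(1-P)\nabla\Theta)$, evaluated at the maximizing $P$. This is $C\varepsilon$-Lipschitz, so $f^{[l]}$ is $(1+C\varepsilon)$-smooth.

(b) Taking $P=0$ shows that $f\ge-3\varepsilon$. The point $u^*=-\frac3G\sum_jv_j$ has norm $R$ and satisfies $\psi(u^*)\le\varphi_m(u^*)=-3$. Thus $f(u^*,0,0)=-3\varepsilon$.

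(c) We have $f^{[l]}\le f^{[l']}\le f$. The nonnegative differentiable function $f-f^{[l']}$ therefore vanishes at $x$, and so does its gradient. Finally, $\psi_l$ is invariant under orthogonal maps that fix $v_1,\dots,v_l$. Hence $\nabla\psi_l(u)\in\mathrm{span}(u,v_1,\dots,v_l)$. □

The next lemma shows that undiscovered directions can be seen only from inside $\mathcal B$.

**Lemma 4.**

*(a) If $\ell_j(u)\le\varphi_l(u)-2G^2$ for all $j>l$, then $f(x)=f^{[l]}(x)$.*

*(b) Suppose that $|\langle v_j,u\rangle|\le\eta\|u\|$ for all $j>l$ and that $f(x)\ne f^{[l]}(x)$. Then $(\omega,y)\in\mathcal B$, $\psi(u)\le3G^2$, and $|\langle v_j,u\rangle|\le G$ for all $j>l$.*

*Proof.* (a) Let $w$ attain the minimum defining $\psi_l(u)$. Since $\|w-u\|\le G$, we have $\ell_j(w)\le\varphi_l(w)$ for $j>l$. Thus $\varphi_m(w)=\varphi_l(w)$, and so $\psi(u)=\psi_l(u)$.

(b) By (a), some $j>l$ satisfies $\ell_j(u)>\varphi_l(u)-2G^2$. In particular, $G\eta\|u\|>G(\|u\|-R)-4$. Since $GR\ge4$ and $\eta\le1/2$, this gives $\|u\|\le4R$.

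Hence $|\langle v_{j'},u\rangle|\le G$ and $\ell_{j'}(u)\le G^2$ for all $j'>l$. It follows that $\varphi_l(u)\le3G^2$, and then $\psi_l(u)\le\psi(u)\le3G^2<1$. If $(\omega,y)$ were outside $\mathcal B$, the maximizer in (13) would be $P=0$ for both $f$ and $f^{[l]}$. Their values would then agree, a contradiction. □

**Lemma 5** (Irreversibility)**.** *Let $(\omega_0,y_0)\in\mathcal B$ and $\psi(u_0)\le3G^2$. Fix one of the two losses $f_\pm$, and let $x_{t+1}=x_t-h_t\nabla f_\pm(x_t)$ with arbitrary $h_t\in\mathbb R$. Then there is $t_1\in\{1,2,\dots,\infty\}$ such that*
$$\|u_t-u_0\|\le G\quad\text{for }t<t_1,\qquad(\omega_t,y_t)\notin\mathcal B\quad\text{for }t\ge t_1.$$

*Proof.* The reflection $(\omega,y)\mapsto-(\omega,y)$ exchanges $f_+$ and $f_-$, so we consider $f_+$.

*Step 1: Localization.* Let $W(x)$ be $\nabla f_+$ evaluated after projecting $u$ onto the ball of radius $G$ around $u_0$. It suffices to prove the claim for the iteration $x_{t+1}=x_t-h_tW(x_t)$. Indeed, the two iterations then coincide up to index $t_1$. Their $(\omega,y)$-components also coincide afterward, because outside $\mathcal B$ these components of the gradient do not depend on $u$.

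With $\gamma(y)=1+\mathrm{clip}(y,[-1,1])$, the components of $W$ are
$$\begin{aligned}W_u&=\varepsilon P\nabla\psi,\\W_\omega&=1+\varepsilon M\,\mathrm{clip}(\omega,[-r,r])+\varepsilon(1-P)\partial_\omega\Theta,\\W_y&=\gamma(y)+\varepsilon(1-P)\partial_y\Theta.\end{aligned}$$
On the ball, $\psi\le4G^2\le1$. Thus $P=0$ outside $\mathcal B$. If $y\le-1$, then $W_y=0$, and the iteration stays outside $\mathcal B$ forever. We therefore study the region $y>-1$.

*Step 2: A quantity conserved by the flow.* Define
$$z=Z(y)=\int_0^y\frac{ds}{\gamma(s)}.$$
The map $Z$ is a concave increasing bijection from $(-1,\infty)$ to $\mathbb R$. It equals $\log(1+y)$ for $y\le1$ and is affine for $y\ge1$. In the variables $\xi=(u/G,z)$, the flow lines of $W$ solve
$$\frac{d\xi}{d\omega}=F(\xi,\omega),\qquad F=(F_u,F_z)=\frac1{W_\omega}\Big(\frac{W_u}G,\frac{W_y}{\gamma(y)}\Big).\tag{14}$$
Let $e_z$ be the unit vector in the $z$-direction. The field $F$ has two properties:

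- $\|F-e_z\|\le C\varepsilon$, and $F$ is $C\varepsilon$-Lipschitz in $(\xi,\omega)$.
- On each of the half-spaces $\omega\ge r$ and $\omega\le-r$, $F$ is a constant multiple of $e_z$.

For the first property, note that $\nabla\psi/G$ has norm at most one, and that $\psi$ and $\nabla\psi/G$ are $1$-Lipschitz functions of $u/G$. Moreover, $\Theta$ is constant outside $\mathcal B$, and $Z$ is bi-Lipschitz on $[-r,r]$. The second property is immediate from the formulas for $W$.

Let $T_{a,a'}$ be the solution map of (14) from $\omega=a$ to $\omega=a'$. The field depends on $\xi$ only when $|\omega|<r$. Grönwall's inequality therefore gives, uniformly in $a$ and $a'$,
$$\|T_{a,a'}\xi-T_{a,a'}\xi'-(\xi-\xi')\|\le C\varepsilon\|\xi-\xi'\|.\tag{15}$$
Define $\Psi=(\Psi_u,\Psi_z)=T_{\omega,0}\,\xi$, the point at which the flow line meets $\omega=0$. The two properties imply
$$\|\Psi_u-u/G\|\le C\varepsilon,\qquad|\Psi_z-(z-\omega)|\le|\omega|/2.\tag{16}$$
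Since $r=1/20$ and $\log(4/3)>5r$, it follows that
$$(\omega,y)\in\mathcal B\ \Longrightarrow\ |\Psi_z|\le3r,\tag{17}$$
$$\Psi_z\le3r\ \text{ and }\ y>1/3\ \Longrightarrow\ \omega>r.\tag{18}$$

*Step 3: The effect of one step.* Consider a step $x\to x^+$ with $y,y^+>-1$ and $\Psi_z\le3r$. We claim that
$$\Psi_z^+\le\Psi_z,\qquad\|\Psi_u^+-\Psi_u\|\le C\varepsilon(\Psi_z-\Psi_z^+).\tag{19}$$

Put $s=\omega^+-\omega$ and $\sigma=sF_z(\xi,\omega)$. Then $y^+=y+\gamma(y)\sigma$, and
$$\xi^+=\xi+sF(\xi,\omega)-\Delta e_z,\qquad\Delta=Z(y)+\sigma-Z\big(y+\gamma(y)\sigma\big).$$
By concavity of $Z$, we have $\Delta\ge0$ for both signs of the stepsize.

Let $e=\xi+sF(\xi,\omega)-T_{\omega,\omega+s}\,\xi$. Along the flow line, $F$ changes by at most $C\varepsilon\min\{|\omega'-\omega|,1\}$ between $\omega$ and $\omega'$. Consequently,
$$\|e\|\le C\varepsilon\min\{s^2,|s|\}.\tag{20}$$
We show that $\|e\|\le C\varepsilon\Delta$ in the following three cases, using $1/2\le F_z\le2$.

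1. Suppose $y\le1$ and $s\le0$. Then $-1<\sigma\le0$ and $\Delta=\sigma-\log(1+\sigma)\ge\sigma^2/2$. The bound follows from (20).
2. Suppose $y\le1/3$ and $s\ge0$. For $\sigma\le1/2$, we have $y^+\le1$, so $\Delta=\sigma-\log(1+\sigma)\ge\sigma^2/3$. Since $\Delta$ is convex in $\sigma$ and vanishes at zero, $\Delta\ge\sigma/6$ for $\sigma\ge1/2$. The bound again follows from (20).
3. Suppose $y>1/3$ and $s\ge0$. By (18), the step stays in the half-space $\omega\ge r$, where $F$ is constant. Hence $e=0$.

We have $\xi^+=T_{\omega,\omega^+}\xi+e-\Delta e_z$. In all three cases, applying (15) to $T_{\omega^+,0}$ gives
$$\|\Psi^+-\Psi+\Delta e_z\|\le C\varepsilon\Delta.$$
For small $\varepsilon$, this implies $\Psi_z-\Psi_z^+\ge\Delta/2$, and (19) follows.

The remaining case is $y>1$ and $s<0$. By (18), the step starts in the set $\{y\ge1,\ \omega\ge r\}$, on which $W$ is constant. While the step stays in this set, it follows a flow line and preserves $\Psi$. By (18), it can leave the set only through $y=1$. If it does, the rest of the step is itself a step of the iteration from a point with $y=1$, and case 1 applies. This proves (19).

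*Step 4: Conclusion.* By (17), $\Psi_z\le3r$ initially. By (19), $\Psi_z$ is then nonincreasing as long as $y>-1$. Let $t_1$ be the first index at which $y\le-1$ or $\Psi_z<-3r$. By Step 1 and (17), no iterate from $t_1$ onward has $(\omega,y)\in\mathcal B$.

Before $t_1$, the total decrease of $\Psi_z$ is at most $6r$. Summing (19) and using (16) gives $\|u_t-u_0\|/G\le C\varepsilon\le1$. □

**Lemma 6** (One Direction per Round)**.** *Let $1\le k\le m$, and let $Q_k$ be the orthogonal projection onto $\{v_1,\dots,v_{k-1}\}^\perp$. Suppose that a client's starting point satisfies*
$$|\langle v_j,u_0\rangle|\le\frac\eta2\|Q_ku_0\|\qquad\text{for all }j\ge k.\tag{21}$$
*Then, for every choice of real stepsizes, $f$ and $f^{[k]}$ have the same value and gradient at all of its local iterates.*

*Proof.* For $l\in\{k-1,k\}$, let $E_l=\mathrm{span}(u_0,v_1,\dots,v_l)$. If $u=au_0+\sum_{i\le l}a_iv_i$, then (21) gives $\|u\|\ge\frac12|a|\,\|Q_ku_0\|$. Therefore
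$$|\langle v_j,u\rangle|\le\eta\|u\|\qquad\text{for }u\in E_l\text{ and }j>l.\tag{22}$$
By Lemma 3(c), it suffices to compare function values.

Let $t_0$ be the first index with $f(x_t)\ne f^{[k-1]}(x_t)$. If there is no such index, the claim holds. Otherwise, Lemma 3(c) gives $u_t\in E_{k-1}$ for $t\le t_0$. By (22) and Lemma 4(b), the point $x_{t_0}$ satisfies the hypotheses of Lemma 5, and $|\langle v_j,u_{t_0}\rangle|\le G$ for $j\ge k$. Let $t_1>t_0$ be the index supplied by Lemma 5.

For $t_0\le t<t_1$, we have $|\langle v_j,u_t\rangle|\le2G$ for $j\ge k$. Thus, for $j>k$,
$$\ell_j(u_t)-\ell_k(u_t)\le4G^2-\frac1m=-4G^2.$$
Lemma 4(a) gives $f(x_t)=f^{[k]}(x_t)$. By Lemma 3(c) and induction, $u_{t+1}\in E_k$.

For $t\ge t_1$, we have $(\omega_t,y_t)\notin\mathcal B$. If $u_t\in E_k$, then (22) and Lemma 4(b) force $f(x_t)=f^{[k]}(x_t)$, and again $u_{t+1}\in E_k$. Induction completes the proof. □

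## D Proof of Theorem 2

Draw $(v_1,\dots,v_m)$ uniformly among orthonormal frames, independently of the algorithm's randomness. Consider an auxiliary run in which round $k$ is answered using $f^{[k]}\pm(\omega+y)$. Regard its output as a starting point for round $m=K+1$. If an auxiliary round fails to terminate, define all later starting points to be zero.

In this run, the starting points of round $k$ depend only on $v_1,\dots,v_{k-1}$ and the algorithm's randomness. Conditional on these, each $v_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-2-K$.

A uniform unit vector $v$ in dimension $d$ satisfies $\Pr(|\langle v,a\rangle|>t\|a\|)\le2e^{-dt^2/2}$ for every fixed vector $a$. By a union bound, the probability that (21) fails for some starting point is at most
$$2Nm^2\exp\Big(-\frac{(n-2-K)\eta^2}8\Big).$$
Since $\eta=1/(96m^{3/2})$, this is at most $1/2$ when $n\ge CK^3\log(NK)$.

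Suppose that (21) holds for all these starting points. By Lemma 6 and induction over the oracle calls, the run on $f_\pm$ coincides with the auxiliary run. The $u$-component $\hat u$ of its output therefore satisfies $|\langle v_m,\hat u\rangle|\le\eta\|\hat u\|$. There are two cases:

- If $\|\hat u\|\le4R$, then $\varphi_m(\hat u)\ge\ell_m(\hat u)\ge-1-G^2$.
- If $\|\hat u\|>4R$, then $\varphi_m(\hat u)\ge3GR-3>0$.

In both cases, $\psi(\hat u)\ge-2$. Taking $P=1$ in (13) and using Lemma 3(b), we obtain
$$f(\hat x)-\min f\ge-\frac52\varepsilon+3\varepsilon=\frac\varepsilon2.$$
By averaging, some fixed frame gives this bound with probability at least $1/2$ over the algorithm's randomness.

It remains to rescale. Replace the losses by $Af_\pm(x/\rho)$, where
$$\rho=\frac DR,\qquad A=\min\Big\{\frac{L\rho^2}2,\frac{\zeta\rho}{\sqrt2}\Big\}.$$
Rescaling preserves the class of one-vector algorithms. The new losses are $L$-smooth, the linear term has norm at most $\zeta$, and the average loss has a minimizer of norm $D$. Since $R=6\sqrt2\,m\le18K$, the error is at least
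$$\frac{\varepsilon A}2\ge c\,\min\Big\{\frac{LD^2}{K^2},\frac{\zeta D}K\Big\}.$$
This proves Theorem 2. □

*Proof of Remark 4.* The span arguments in Lemma 6 apply unchanged to updates that combine earlier gradients from the same round. Only the conclusion of Lemma 5 needs a new proof.

For $f_+$, we have $\partial_\omega f_+\ge1/2$ and $\|\nabla_uf_+\|\le\varepsilon G$ everywhere. With nonnegative coefficients, $\omega_t$ is therefore nonincreasing, and
$$\|u_t-u_{t_0}\|\le2\varepsilon G(\omega_{t_0}-\omega_t)\qquad\text{for }t\ge t_0.$$
If $(\omega_{t_0},y_{t_0})\in\mathcal B$, the required conclusion holds with $t_1$ equal to the first index at which $\omega_t\le-r$. The case of $f_-$ is symmetric. □
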